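# THE DIRECTION OF A MONOTONE TREND IN PARTIAL LINEAR SPLINE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the partial linear model with normal errors, a cone projection gives an exact test of a constant against an increasing regression function. We ask whether a rejection can also rule out a decreasing function. For the standard test it cannot in general: with one moderately correlated covariate, a smooth, strictly decreasing function can be declared increasing with probability tending to one. Projection onto a subcone gives a test with exact size over all decreasing splines. We then bound what any test can achieve, for quadratic splines with $m$ knots and a well-conditioned spline design. In the worst case over a single covariate, the squared distance from the decreasing model needed to establish the direction is of exact order $\sigma^2m^{4/7}$, whereas $\sigma^2m^{1/2}$ always suffices to detect a trend. The exponent $4/7$ holds for every fixed number of covariates, up to a logarithmic factor.

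*Key words and phrases:* Cone projection, confounding, directional error, isotonic, minimax testing.

## 1. Introduction

We work with observations

$$y_i=f(t_i)+\boldsymbol x_i^\top\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $t_i\in[0,1]$, $\boldsymbol x_i\in\mathbb R^p$, the errors are independent $N(0,\sigma^2)$, and $f$ is modeled as a quadratic spline with $m$ knots. The words increasing and decreasing are used in the weak sense. Meyer (2018) fit this model by one cone projection, and obtained an exact test of constant against increasing $f$ that adjusts for the covariates. A rejection is naturally read as evidence that the response rises with $t$, as in that paper's election example. This reading requires the level to hold for decreasing $f$ as well. We call a test with that property *directional*, and ask how far the exact test can be strengthened in this respect.

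The null distribution of cone tests is treated by Raubertas, Lee and Nordheim (1986) and Silvapulle and Sen (2005). Silvapulle (1997) gave a bivariate example in which a one-sided likelihood ratio test rejects although both sample means have the wrong sign. Cohen and Sackrowitz (1998) and Cohen, Kemperman and Sackrowitz (2000) studied such reversals, and advocated procedures that are monotone in a cone order. Sections 2 and 3 build on these ideas.

Separation rates are known for two neighboring problems. In the first, the null hypothesis is a linear space. For an alternative of dimension $m$, a squared distance of order $\sigma^2m^{1/2}$ then suffices (Baraud (2002)). For the isotonic cone without covariates, Wei, Wainwright and Guntuboyina (2019) obtained the order $\sigma^2(\log m)^{1/2}$. In the second, the null hypothesis is convex and the alternative is unrestricted. The squared distance required can then be as large as $\sigma^2m$, up to logarithms; see Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018). Our problem is to test a cone against its own negative. We know of no earlier rate for it in the presence of covariates, and the answer differs from those of both problems.

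Section 2 gives a condition on the covariates under which the standard test consistently reports the wrong direction. In Section 3 we construct an exact directional test, which needs only a logarithmic separation if the spline design is well conditioned and the correlation between splines and covariates is bounded away from one. The main results are in Section 4. For any well-conditioned spline design, there is a covariate for which every directional test needs squared separation of order $\sigma^2m^{4/7}$, and this order suffices for every single covariate. The least favorable covariate depends on $m$ and is nearly collinear with the spline space.

## 2. Directional Errors

Let $\boldsymbol\mu=\mathrm E(\boldsymbol y)$, and let $\boldsymbol W$ have rows $\boldsymbol x_i^\top$. Let $\boldsymbol z_1,\dots,\boldsymbol z_m$ be the quadratic I-splines evaluated at the design points (Meyer (2008)). A spline is increasing exactly when its I-spline coefficients are non-negative. Write $\mathcal V$ for the span of $\boldsymbol 1$ and the columns of $\boldsymbol W$, and $\boldsymbol Q$ for the projection onto $\mathcal V^\perp$. With $\boldsymbol\delta_j=\boldsymbol Q\boldsymbol z_j$, put

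$$\Omega=\Big\{\sum_{j=1}^m a_j\boldsymbol\delta_j:\ a_j\ge0\Big\},\qquad \mathcal C=\Omega+\mathcal V .$$

Increasing splines give the means in $\mathcal C$, and decreasing splines give those in $-\mathcal C$. If $\Pi_\Omega$ denotes projection onto $\Omega$, the test of Meyer (2018) rejects $\boldsymbol\mu\in\mathcal V$ for large values of

$$B_{01}=\frac{\|\Pi_\Omega\boldsymbol y\|^2}{\|\boldsymbol Q\boldsymbol y\|^2}.$$

We fix a level $\alpha\in(0,1/2)$. We often use the fact that $\|\Pi_{\mathcal K}\boldsymbol y\|=\sup\{\boldsymbol a^\top\boldsymbol y:\boldsymbol a\in\mathcal K,\|\boldsymbol a\|\le1\}$ for a closed convex cone $\mathcal K$.

In this section only, the pairs $(t_i,\boldsymbol x_i)$ are independent copies of $(T,\boldsymbol X)$, independent of the errors. We take $T$ to have a positive density on $[0,1]$, and $\boldsymbol X$ to have a finite, non-singular covariance matrix $\Sigma_X$. Define

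$$\boldsymbol u(s)=\mathrm E(\boldsymbol X\mid T\le s)-\mathrm E\boldsymbol X,\qquad \boldsymbol v(t)=\mathrm E(\boldsymbol X\mid T>t)-\mathrm E\boldsymbol X .$$

**Theorem 1.** *Suppose the knots are non-random, their largest spacing tends to zero, and $m=o(n)$. If*

$$\boldsymbol u(s)^\top\Sigma_X^{-1}\boldsymbol v(t)<-1\quad\text{for some }0<s<t<1,\tag{2.1}$$

*then there is an $f\in C^\infty[0,1]$, with $f'<0$ on $[0,1]$, at which the level-$\alpha$ test based on $B_{01}$ rejects with probability tending to one.*

**Proof:** For functions $f_1,f_2$, let $\langle f_1,f_2\rangle$ be the covariance of the residuals of $f_1(T)$ and $f_2(T)$ after linear regression on $(1,\boldsymbol X)$. Let $I_s$ be the indicator of $(s,1]$. Direct calculation gives

$$\langle I_s,I_t\rangle=\mathrm P(T\le s)\,\mathrm P(T>t)\,\{1+\boldsymbol u(s)^\top\Sigma_X^{-1}\boldsymbol v(t)\}<0 .$$

Take $f(x)=-\Phi\{(x-t)/h\}$, where $\Phi$ is the standard normal cdf and $h>0$ is small enough that $\langle I_s,f\rangle>0$.

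The I-spline at the knot nearest $s$, scaled to rise from zero to one, equals $I_s$ outside an interval that shrinks to $s$. Let $\boldsymbol z$ be its vector of values. By the law of large numbers, $\boldsymbol z^\top\boldsymbol Q\boldsymbol y/n\to\langle I_s,f\rangle$ and $\|\boldsymbol Q\boldsymbol y\|^2/n\to\langle f,f\rangle+\sigma^2$ in probability. Since $\boldsymbol Q\boldsymbol z\in\Omega$ and $\|\boldsymbol Q\boldsymbol z\|^2\le n$,

$$B_{01}\ge\frac{\langle I_s,f\rangle^2}{\langle f,f\rangle+\sigma^2}+o_p(1).$$

When $\boldsymbol\mu\in\mathcal V$, the mean of $B_{01}$ given the design is at most $m/(n-p-1)$. By Markov's inequality, the critical value tends to zero. $\square$

Condition (2.1) holds in ordinary situations. Let $T$ be uniform.

- If $X$ is $T$ plus independent noise, then $u(s)v(t)=-(1-s)t/4$. Hence (2.1) holds exactly when the squared correlation of $X$ and $T$ exceeds $1/3$.
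- If $X$ and $\Phi^{-1}(T)$ are jointly normal, any non-zero correlation suffices, because $u(s)v(t)$ is unbounded below.
- Let two binary covariates be independent given $T$, with success probability $0.1$ on $[0,s]$, $0.9$ on $(1-s,1]$, and $0.5$ in between. With $t=1-s$, the left side of (2.1) tends to $-1.28$ as $s\to0$.

## 3. An Exact Directional Test

From now on the design is fixed. Let $M=m+1$, and let $\boldsymbol S$ be the $n\times M$ matrix of quadratic B-splines at the design points. A quadratic spline is increasing exactly when its B-spline coefficients are. We use the following assumptions.

(A1) The errors are independent $N(0,\sigma^2)$, and $f$ is in the spline space.

(A2) The columns of $[\boldsymbol S|\boldsymbol W]$ are linearly independent, and $n>M+p$.

(A3) The ratio of the largest to the smallest eigenvalue of $\boldsymbol S^\top\boldsymbol S$ is at most $\kappa$.

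The rank condition in (A2) is that of Meyer (2018). Assumption (A3) does not involve the covariates. It holds for knots of bounded mesh ratio and a sufficiently regular design; see Zhou, Shen and Wolfe (1998). We multiply $\boldsymbol S$ by a constant so that the eigenvalues lie in $[1,\kappa]$.

A test is *directional at level $\alpha$* if it rejects with probability at most $\alpha$ at every $\boldsymbol\mu\in-\mathcal C$. For $\boldsymbol\mu\in\mathcal C$, let

$$d(\boldsymbol\mu)=\mathrm{dist}(\boldsymbol\mu,-\mathcal C)\le\|\boldsymbol Q\boldsymbol\mu\| .$$

Apply the Neyman–Pearson lemma to $\boldsymbol\mu$ and the nearest point of $-\mathcal C$. It shows that no directional test has power above $\Phi\{d(\boldsymbol\mu)/\sigma+\Phi^{-1}(\alpha)\}$ at $\boldsymbol\mu$. Thus $d(\boldsymbol\mu)$ measures the evidence about direction that is available at $\boldsymbol\mu$.

We keep only the part of $\Omega$ that makes no obtuse angle with any edge:

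$$\mathcal A=\{\boldsymbol a\in\Omega:\ \boldsymbol a^\top\boldsymbol\delta_j\ge0,\ j=1,\dots,m\},\qquad B^*=\frac{\|\Pi_{\mathcal A}\boldsymbol y\|^2}{\|\boldsymbol Q\boldsymbol y\|^2}.$$

This is again a single projection onto a polyhedral cone. For $\boldsymbol\mu\in\mathcal V$, therefore, $B^*$ has a mixture-of-betas distribution free of unknown parameters (Silvapulle and Sen (2005), Chapter 3). We reject when $B^*$ exceeds the upper $\alpha$ quantile of this distribution.

**Theorem 2.** *Assume* (A1) *and* (A2).

(a) *For every $b>0$, the maximum of $\mathrm P_{\boldsymbol\mu}(B^*>b)$ over $-\mathcal C$ is attained on $\mathcal V$. The test is therefore directional at level $\alpha$.*

(b) *For every $\boldsymbol\mu\in\mathcal C$, $\|\Pi_{\mathcal A}\boldsymbol\mu\|=d(\boldsymbol\mu)$.*

**Proof:** (a) Let $\boldsymbol Q\boldsymbol\mu=-c\boldsymbol\omega$, where $c>0$ and $\boldsymbol\omega\in\Omega$ has unit length. Write $\boldsymbol Q\boldsymbol y=\boldsymbol y_0+z\boldsymbol\omega$ with $\boldsymbol y_0\perp\boldsymbol\omega$. The law of $\boldsymbol y_0$ does not depend on $c$, and $z\sim N(-c,\sigma^2)$ independently. Given $\boldsymbol y_0$, let $I$ be the set of $z$ for which $B^*>b$.

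Every $\boldsymbol a\in\mathcal A$ has $\boldsymbol a^\top\boldsymbol\omega\ge0$, so the numerator of $B^*$ is increasing in $z$. The denominator is increasing in $|z|$. Hence $-z\in I$ with $z\ge0$ implies $[-z,z]\subset I$. It follows that $I$ is the disjoint union of a symmetric interval, possibly empty, and a subset of $(0,\infty)$. Neither set is more probable under $N(-c,\sigma^2)$ than under $N(0,\sigma^2)$.

(b) Let $\Omega^*=\{\boldsymbol a:\boldsymbol a^\top\boldsymbol\delta_j\ge0\text{ for all }j\}$, the polar cone of $-\Omega$. The projection of $\boldsymbol Q\boldsymbol\mu$ onto $\Omega^*$ is $\boldsymbol a=\boldsymbol Q\boldsymbol\mu-\Pi_{-\Omega}\boldsymbol Q\boldsymbol\mu$, which has length $d(\boldsymbol\mu)$. It is a sum of two members of $\Omega$, so it lies in $\Omega\cap\Omega^*=\mathcal A$. It is then also the projection of $\boldsymbol Q\boldsymbol\mu$, and hence of $\boldsymbol\mu$, onto $\mathcal A$. $\square$

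If $\boldsymbol\delta_i^\top\boldsymbol\delta_j\ge0$ for all $i,j$, then $\mathcal A=\Omega$ and the original test is directional. This is so without covariates, and also with one categorical covariate. In both cases $\boldsymbol\delta_i^\top\boldsymbol\delta_j$ is a positively weighted sum of within-group covariances of two increasing functions of $t$. The two rejections in the election example of Meyer (2018) use at most one factor, so the difficulty of Theorem 1 does not arise there.

Let $\rho$ be the largest sample correlation between a spline vector and a linear combination of the columns of $\boldsymbol W$. The next result is proved in the Appendix.

**Corollary 1.** *Assume* (A1)–(A3) *and $\rho\le\rho_0<1$. There are $C$ and $m_0$, depending only on $\alpha,\kappa,\rho_0$, such that for $m\ge m_0$ the test based on $B^*$ has power at least $1-\alpha$ at every $\boldsymbol\mu\in\mathcal C$ with $d^2(\boldsymbol\mu)\ge C\sigma^2\log m$.*

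## 4. Rates of Separation

The exact test of constant $f$ requires no bound on $\rho$. Neither does detection at the rate $m^{1/2}$: for every $\boldsymbol W$, the chi-squared test on the span of $\Omega$ is powerful once $\|\boldsymbol Q\boldsymbol\mu\|^2$ is a large multiple of $\sigma^2m^{1/2}$. Since $d(\boldsymbol\mu)$ already discounts whatever the covariates and a decreasing trend can explain, one might expect the same rate to suffice for the direction. It does not. In this section tests may be randomized.

**Theorem 3.** *Assume* (A1) *and* (A3)*, with $p\ge1$ and $n>M+p$. There is a $\boldsymbol W$ satisfying* (A2) *with the following property. For each $\gamma\in(0,1)$ there are $c>0$ and $m_0$, depending only on $\gamma$ and $\kappa$, such that for $m\ge m_0$ every test, even one that uses $\sigma$, satisfies*

$$\sup_{\boldsymbol\mu\in-\mathcal C}\mathrm P_{\boldsymbol\mu}(\text{reject})\ \ge\ \inf\big\{\mathrm P_{\boldsymbol\mu}(\text{reject}):\ \boldsymbol\mu\in\mathcal C,\ d^2(\boldsymbol\mu)\ge c\sigma^2m^{4/7}\big\}-\gamma .$$

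*The infimum is over a non-empty set.*

For these covariates, consider any tests whose power tends to one uniformly over $\boldsymbol\mu\in\mathcal C$ with $\|\boldsymbol Q\boldsymbol\mu\|^2\ge\sigma^2a_m$, where $a_m=o(m^{4/7})$. They must declare some decreasing splines to be increasing with probability tending to one. Thus any test as sensitive as the chi-squared test makes directional errors.

For the converse, put $\Lambda=1$ if $p=1$, and $\Lambda=p\log M$ if $p\ge2$.

**Theorem 4.** *Assume* (A1)–(A3) *and $1\le p\le m/(\log m)^9$. There are $C$ and $m_0$, depending only on $\alpha$ and $\kappa$, such that for $m\ge m_0$ and every $\boldsymbol W$, some test is directional at level $\alpha$ and has power at least $1-\alpha$ at every $\boldsymbol\mu\in\mathcal C$ with*

$$d^2(\boldsymbol\mu)\ge C\sigma^2m^{4/7}\Lambda^{3/7}.$$

*This test uses $\sigma$. If $n\ge Cm$, there is also such a test that does not.*

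Both proofs use a sequence model. Let the columns of $\boldsymbol E$ be an orthonormal basis for the part of the column space of $[\boldsymbol S|\boldsymbol W]$ that is orthogonal to the splines. Write $\boldsymbol\mu=\boldsymbol S\boldsymbol\mu_1+\boldsymbol E\boldsymbol\mu_2$. Passing to the coordinates $(\boldsymbol\mu_1,\boldsymbol\mu_2)$ changes distances by a factor of at most $\kappa^{1/2}$.

For known $\sigma$, the least-squares estimate of these coordinates is sufficient. It is normal, with covariance between $\sigma^2\boldsymbol I/\kappa$ and $\sigma^2\boldsymbol I$. By adding independent normal noise, we can convert it to an observation with the larger covariance, or generate it from one with the smaller. After rescaling, it is enough to treat

$$\boldsymbol y=\boldsymbol\mu+\boldsymbol\varepsilon\in\mathbb R^M\times\mathbb R^p,\qquad\boldsymbol\varepsilon\sim N(\boldsymbol 0,\boldsymbol I),\qquad\mathcal C=\mathcal M+\mathcal W.\tag{4.1}$$

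Here $\mathcal M$ consists of the vectors whose first $M$ coordinates are increasing and whose last $p$ are zero. The $p$-dimensional space $\mathcal W$ is spanned by the covariates.

**Proof of Theorem 3:** We construct a random mean in $\mathcal C$ that is far from $-\mathcal C$, but can be told from its negative essentially only through its skewness. The comparison of normal mixtures through their moments follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Let $N=\lfloor M/2\rfloor$, and let $\boldsymbol\psi_k=(\boldsymbol e_{2k}-\boldsymbol e_{2k-1})/\sqrt2$ for $k\le N$, where the $\boldsymbol e_i$ are the coordinate vectors. The first covariate $\boldsymbol w$ has $w_1=0$ and

$$w_{2k}-w_{2k-1}=\sqrt2\,N^{-5/14},\qquad k=1,\dots,N .$$

All other increments among its first $M$ coordinates equal one. Further, $w_{M+1}=1$, and any later coordinates are zero. The other covariates, if any, are $\boldsymbol e_{M+2},\dots,\boldsymbol e_{M+p}$. Then (A2) holds.

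Put $\eta=\gamma/3$, $H=N^{-1/14}$ and $s=\eta N^{-5/14}$. Let $\xi_1,\dots,\xi_N$ be independent, each equal to $H$ with probability $s/(H+s)$ and to $-s$ otherwise. Then $\mathrm E\xi_k=0$ and $\mathrm E\xi_k^2=sH$. Define

$$\boldsymbol\mu=\sum_{k=1}^N\xi_k\boldsymbol\psi_k-\eta\,\boldsymbol e_{M+1}.$$

The last $p$ coordinates of $\boldsymbol\mu+\eta\boldsymbol w$ vanish. Its increment within the $k$th pair is $\sqrt2(\xi_k+s)\ge0$. Its other increments among the first $M$ coordinates are at least $\eta-\sqrt2H$, which is positive for large $m$. Hence $\boldsymbol\mu\in\mathcal C$ and $-\boldsymbol\mu\in-\mathcal C$.

Consider a point of $-\mathcal C$ whose coordinate $M+1$ equals $\beta$. Its inner product with each $\boldsymbol\psi_k$ is at most $\beta N^{-5/14}$. Its squared distance from $\boldsymbol\mu$ is therefore at least

$$(\beta+\eta)^2+\sum_k(\xi_k-\beta N^{-5/14})_+^2 .$$

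If $\beta\ge N^{2/7}/2$, the first term is at least $N^{4/7}/4$. Otherwise the second is at least $JH^2/4$, where $J$ counts the $k$ with $\xi_k=H$. The count $J$ is binomial with mean at least $\eta N^{5/7}/2$. For large $m$, then, with probability at least $1-\eta$ we have $J\ge\eta N^{5/7}/4$ and

$$d^2(\boldsymbol\mu)\ge\eta N^{4/7}/16.\tag{4.2}$$

It remains to compare the marginal laws of $\boldsymbol\mu+\boldsymbol\varepsilon$ and $-\boldsymbol\mu+\boldsymbol\varepsilon$. Both are product measures in an orthonormal basis containing the $\boldsymbol\psi_k$ and $\boldsymbol e_{M+1}$. Along $\boldsymbol\psi_k$, their densities relative to $N(0,1)$ are

$$\ell_\pm(z)=\mathrm E\exp(\pm\xi_kz-\xi_k^2/2).$$

By Jensen's inequality, $\ell_\pm\ge e^{-1/2}$. Also $|\mathrm E\xi_k^j|\le sH^2$ for $j\ge3$. With $\xi,\xi'$ independent copies of $\xi_k$,

$$\int\frac{(\ell_+-\ell_-)^2}{\ell_-}\,d\Phi\le4e^{1/2}\,\mathrm E\sinh(\xi\xi')=4e^{1/2}\sum_{j=3,5,\dots}\frac{(\mathrm E\xi^j)^2}{j!}\le2s^2H^4=\frac{2\eta^2}{N}.$$

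The Kullback–Leibler divergence over these $N$ coordinates is thus at most $2\eta^2$. By Pinsker's inequality, their total variation distance is at most $\eta$. Coordinate $M+1$ contributes at most $2\Phi(\eta)-1\le\eta$, and the remaining coordinates have identical laws. The average rejection probabilities under $\boldsymbol\mu$ and $-\boldsymbol\mu$ therefore differ by at most $2\eta$. Together with (4.2), this proves the theorem. $\square$

The upper bound must handle an arbitrary covariate, at all scales. We use local contrasts, as in the multiscale tests of Dümbgen and Spokoiny (2001), and pool them over sets selected by the covariates.

For integers $j\ge0$ and $1\le k\le M2^{-j}-1$, let $\boldsymbol\psi_{jk}$ be the unit vector with entries $-2^{-(j+1)/2}$ for $(k-1)2^j<i\le k2^j$, entries $2^{-(j+1)/2}$ for $k2^j<i\le(k+1)2^j$, and zeros elsewhere. Each has a non-negative inner product with every member of $\mathcal M$. At level $j$, the odd $k$ give one orthonormal family and the even $k$ give another. We write $F$ for any such family. It has at most $M2^{-j}$ members, and there are at most $2\log_2M$ families.

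For $\boldsymbol g\in\mathcal W$, let $\bar{\boldsymbol g}=\Pi_{\mathcal M}\boldsymbol g$ and $\boldsymbol r_g=\bar{\boldsymbol g}-\boldsymbol g$. The projection conditions are

$$\boldsymbol r_g^\top\bar{\boldsymbol g}=0,\qquad\boldsymbol r_g^\top\boldsymbol\theta\ge0\quad\text{for all }\boldsymbol\theta\in\mathcal M.\tag{4.3}$$

Let $\mathcal S_F$ be the collection of sets $\{\boldsymbol\psi\in F:\boldsymbol\psi^\top\bar{\boldsymbol g}\le s\}$, for $\boldsymbol g\in\mathcal W$ and $s\ge0$. Two lemmas are needed, and their proofs are in the Appendix.

**Lemma 1.** *For every $\boldsymbol u\in\mathbb R^M\times\{\boldsymbol 0\}$,*

$$\mathrm{dist}(\boldsymbol u,-\mathcal M)\le9\sum_F\Big\{\sum_{\boldsymbol\psi\in F}(\boldsymbol\psi^\top\boldsymbol u)_+^2\Big\}^{1/2}.$$

**Lemma 2.** *In model* (4.1)*, let $\zeta_\psi$, for each $\boldsymbol\psi\in F$, be a mean-zero function of $\boldsymbol\psi^\top\boldsymbol\varepsilon$ with Lipschitz constant at most three. For an absolute constant $C_0$,*

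$$\mathrm E\max_{S\in\mathcal S_F}\Big|\sum_{\boldsymbol\psi\in S}\zeta_\psi\Big|\le C_0(\Lambda|F|)^{1/2},\qquad\mathrm E\sup_{\boldsymbol g\in\mathcal W:\,\boldsymbol r_g\ne\boldsymbol 0}\frac{|\boldsymbol r_g^\top\boldsymbol\varepsilon|}{\|\boldsymbol r_g\|}\le C_0\Lambda^{1/2}.$$

**Proof of Theorem 4:** Let $\lambda\ge1$ be a constant, to be chosen depending on $\alpha$. Put

$$h=(\Lambda/M)^{1/14},\qquad b_j=\lambda2^{-j/4}(\Lambda M)^{1/2}=\lambda2^{-j/4}Mh^7 .$$

The bound on $p$ gives $1/h\ge8\lambda(\log M)^{1/2}$ for large $m$. Define

$$\phi(z)=z-e^{1/2}\sin z,\qquad\bar\phi(z)=z-\sin z .$$

The function $\phi$ has Lipschitz constant below three, and $\mathrm E\phi(z+Z)=\bar\phi(z)$ for standard normal $Z$. The function $\bar\phi$ is odd and increasing. For $z\ge0$ it lies between a positive multiple of $\min(z^3,z)$ and $z^3$.

Call a vector $\boldsymbol x$ *acceptable* if

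(i) $\boldsymbol r_g^\top\boldsymbol x\le\lambda\Lambda^{1/2}\|\boldsymbol r_g\|$ for all $\boldsymbol g\in\mathcal W$;

(ii) $\boldsymbol\psi^\top\boldsymbol x\le\lambda(\log M)^{1/2}$ for all contrasts $\boldsymbol\psi$;

(iii) $\sum_{\boldsymbol\psi\in S}\boldsymbol\psi^\top\boldsymbol x\le b_j$ and $\sum_{\boldsymbol\psi\in S}\phi(\boldsymbol\psi^\top\boldsymbol x)\le b_j$, for every $j$, every family $F$ of level $j$, and every $S\in\mathcal S_F$.

The test rejects when $\boldsymbol y+\mathcal W$ contains no acceptable vector. The acceptable vectors form a closed set, so the acceptance region is a countable union of compact sets and is measurable.

*Level.* If $\boldsymbol\mu\in-\mathcal C$, then $\boldsymbol y+\mathcal W$ contains $\boldsymbol x=-\boldsymbol\theta+\boldsymbol\varepsilon$ for a non-random $\boldsymbol\theta\in\mathcal M$. Every term on the left sides of (i)–(iii) has a non-positive mean. We center the terms and apply Markov's inequality. For (i) and (iii) we use Lemma 2, and for (ii) the usual bound for the maximum of at most $2M$ standard normal variables. A family of level $j$ fails with probability $O(2^{-j/4}/\lambda)$. The total probability that $\boldsymbol x$ is not acceptable is thus $O(1/\lambda)$, with an absolute constant.

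*Power.* Let $\boldsymbol\mu\in\boldsymbol\theta+\mathcal W$ with $\boldsymbol\theta\in\mathcal M$. Put $U_\psi=\boldsymbol\psi^\top\boldsymbol\theta\ge0$ and $\varepsilon_\psi=\boldsymbol\psi^\top\boldsymbol\varepsilon$, and define the mean-zero variables

$$\zeta'_\psi=e^{1/2}\sin(U_\psi+\varepsilon_\psi)-\sin U_\psi,\qquad\zeta''_\psi=e^{1/2}\cos(U_\psi+\varepsilon_\psi)-\cos U_\psi .$$

By the same argument, the following hold outside an event of probability $O(1/\lambda)$. Both $\boldsymbol\varepsilon$ and $-\boldsymbol\varepsilon$ satisfy (i) and (ii). For each family $F$ of level $j$, the sums of $\varepsilon_\psi$, of $\zeta'_\psi$, and of $\zeta''_\psi$ over every $S\in\mathcal S_F$ are at most $b_j$ in absolute value. Choose $\lambda$ so that this probability and the level are both at most $\alpha$.

Suppose these bounds hold and the test accepts. It suffices to show that $d^2(\boldsymbol\mu)\le C_1Mh^6$, because $Mh^6=M^{4/7}\Lambda^{3/7}$. Here and below, $C_1,C_2,\dots$ depend only on $\alpha$.

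For some $\boldsymbol g\in\mathcal W$, with $\boldsymbol r=\boldsymbol r_g$, the vector

$$\boldsymbol x=\boldsymbol\theta-\boldsymbol g+\boldsymbol\varepsilon=\boldsymbol\theta-\bar{\boldsymbol g}+\boldsymbol r+\boldsymbol\varepsilon$$

is acceptable. By (4.3), $\boldsymbol r^\top\boldsymbol x\ge\|\boldsymbol r\|^2+\boldsymbol r^\top\boldsymbol\varepsilon$. Fix a family $F$ of level $j$. Condition (i) and the Cauchy–Schwarz inequality give

$$\|\boldsymbol r\|\le2\lambda\Lambda^{1/2}=2\lambda M^{1/2}h^7,\qquad\sum_{\boldsymbol\psi\in F}|\boldsymbol\psi^\top\boldsymbol r|\le2b_j.\tag{4.4}$$

Write $G_\psi=\boldsymbol\psi^\top\bar{\boldsymbol g}\ge0$. We drop the subscript $\psi$, and take all sums within $F$. The first part of (iii), applied to the set $\{G\le h^5\}$, yields

$$\sum_{G\le h^5}U\le4b_j+2^{-j}Mh^5.\tag{4.5}$$

The second part of (iii), applied to $\{G\le h^3\}$, combines with (4.4) and the Lipschitz bound to give $\sum_{G\le h^3}\phi(U-G+\varepsilon)\le7b_j$. Now

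$$\phi(U-G+\varepsilon)-\bar\phi(U-G)=\varepsilon-\zeta'\cos G+\zeta''\sin G .$$

For $q$ equal to the sine or the cosine, and $\zeta$ equal to $\zeta'$ or $\zeta''$,

$$\Big|\sum_{G\le h^3}q(G)\zeta\Big|=\Big|q(h^3)\sum_{G\le h^3}\zeta-\int_0^{h^3}q'(s)\sum_{G\le s}\zeta\,ds\Big|\le2b_j .$$

Hence $\sum_{G\le h^3}\bar\phi(U-G)\le12b_j$. Each term is at least $-h^9$, because $U\ge0$. Since $|F|h^9\le b_j$, we obtain

$$\sum_{G\le h^3}\{\bar\phi(U-G)\}_+\le13b_j.\tag{4.6}$$

Let $L=2h^{-4}$, and consider the contrasts with $U>LG$. They all have $U-G\ge U/2$. We bound their sum of $U^2$ in three ranges.

- If $U\le h$, then $G\le h^5$. By (4.5), these contribute at most $h(4b_j+2^{-j}Mh^5)\le5\lambda2^{-j/4}Mh^6$.
- If $h<U\le1/h$, then $G\le h^3$ and $U^2\le h^{-1}\min(U^3,U)\le C_2h^{-1}\bar\phi(U-G)$. By (4.6), these contribute at most $13C_2\lambda2^{-j/4}Mh^6$.
- If $U>1/h$, then (ii) gives $U/2\le2\lambda(\log M)^{1/2}+|\boldsymbol\psi^\top\boldsymbol r|\le U/4+|\boldsymbol\psi^\top\boldsymbol r|$. These contribute at most $16\|\boldsymbol r\|^2$.

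Consequently,

$$\sum_{\boldsymbol\psi\in F}\{\boldsymbol\psi^\top(\boldsymbol\theta-L\bar{\boldsymbol g})\}_+^2\le C_32^{-j/4}Mh^6+16\|\boldsymbol r\|^2 .$$

Since $L\boldsymbol g\in\mathcal W$, Lemma 1 gives

$$d(\boldsymbol\mu)\le\mathrm{dist}(\boldsymbol\theta-L\bar{\boldsymbol g},-\mathcal M)+L\|\boldsymbol r\|\le C_4M^{1/2}h^3+(72\log_2M+L)\|\boldsymbol r\|.$$

By (4.4) and $\log M\le h^{-2}$, the last term is also at most a constant times $M^{1/2}h^3$. This proves the theorem for known $\sigma$.

*Unknown variance.* Return to (1.1), and let $\hat\sigma^2$ be the residual mean square from the unconstrained fit on $[\boldsymbol S|\boldsymbol W]$. Apply the test for $\sigma=1$, with $\alpha/2$ in place of $\alpha$, to the fitted vector divided by $\hat\sigma$. Given $\hat\sigma$, this vector is normal on a space of dimension at most $3m$, with mean $\boldsymbol\mu/\hat\sigma$ and covariance $(\sigma/\hat\sigma)^2\boldsymbol I$.

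If $\sigma^2/\hat\sigma^2\in[1/2,2]$, its total variation distance from the unit-covariance law with the same mean is $O(m^{1/2}|\sigma^2/\hat\sigma^2-1|)$. For $n\ge Cm$ with $C$ large, Chebyshev's inequality shows that, with probability at least $1-\alpha/4$, the ratio is in this interval and the distance is at most $\alpha/4$. The claim follows because both hypotheses are cones and $d(\boldsymbol\mu/\hat\sigma)=d(\boldsymbol\mu)/\hat\sigma$. $\square$

## 5. Discussion

Before reading a direction into a small $p$-value from $B_{01}$, one can inspect the inner products $\boldsymbol\delta_i^\top\boldsymbol\delta_j$, which do not depend on the responses. If none is negative, the reading is justified. Otherwise $B^*$ provides a test that is valid over the decreasing splines, with mixing probabilities obtained by simulation in the usual way.

Theorems 3 and 4 show that covariate adjustment can make the direction of a trend polynomially harder to establish than its existence. By Corollary 1, this requires $\rho\to1$. The reversal in Theorem 1 does not, and occurs for a fixed covariate distribution. The test in Theorem 4 serves to show that the lower bound is sharp, and we make no claim about its constants or its computational cost.

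For $p\ge2$ the two bounds differ by the factor $(p\log m)^{3/7}$, and we do not know whether any such factor is needed. Theorem 2 uses nothing specific to monotonicity, and applies equally to convex against concave $f$. We have not determined the worst-case rate for that problem.

## Appendix

### A. Proofs

*Proof of Corollary* 1: Put $\tau^2=1-\rho_0^2$ and $\nu=n-p-1>m$. Every centered spline vector $\boldsymbol\theta$ satisfies $\|\boldsymbol Q\boldsymbol\theta\|\ge\tau\|\boldsymbol\theta\|$. Therefore

$$\|\Pi_{\mathcal A}\boldsymbol\varepsilon\|\le\|\Pi_\Omega\boldsymbol\varepsilon\|\le\tau^{-1}\sup\{\boldsymbol u^\top\boldsymbol S^\top\boldsymbol Q\boldsymbol\varepsilon:\ u_1\le\dots\le u_M,\ \|\boldsymbol u\|\le1\}.$$

The covariance of $\boldsymbol S^\top\boldsymbol Q\boldsymbol\varepsilon$ is at most $\kappa\sigma^2\boldsymbol I$. By Jensen's inequality, raising it to $\kappa\sigma^2\boldsymbol I$ can only increase the second moment of the supremum. The isotonic regression of a standard normal vector in $\mathbb R^M$ has expected squared length $\sum_{i\le M}1/i\le\log(eM)$; see, for example, Bellec (2018). Hence $\mathrm E\|\Pi_{\mathcal A}\boldsymbol\varepsilon\|^2\le\kappa\sigma^2\tau^{-2}\log(eM)$.

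When $\boldsymbol\mu\in\mathcal V$, the ratio $B^*$ is independent of its denominator, which has mean $\nu\sigma^2$. By Markov's inequality, the critical value is at most $\kappa\log(eM)/(\alpha\tau^2\nu)$.

Now let $\boldsymbol Q\boldsymbol\mu=\boldsymbol Q\boldsymbol\theta$, with $\boldsymbol\theta$ a centered increasing spline vector. Any other such vector $\boldsymbol\theta_0$ has $\boldsymbol\theta^\top\boldsymbol\theta_0\ge0$, so

$$d=d(\boldsymbol\mu)=\min_{\boldsymbol\theta_0}\|\boldsymbol Q(\boldsymbol\theta+\boldsymbol\theta_0)\|\ge\tau\|\boldsymbol\theta\|\ge\tau\|\boldsymbol Q\boldsymbol\mu\|.$$

By Theorem 2(b), some unit vector $\boldsymbol a\in\mathcal A$ has $\boldsymbol a^\top\boldsymbol\mu=d$. If $d/\sigma$ is large, then with probability at least $1-\alpha$ we have both $\boldsymbol a^\top\boldsymbol y\ge d/2$ and $\|\boldsymbol Q\boldsymbol\varepsilon\|^2\le2\nu\sigma^2/\alpha$. In that case,

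$$B^*\ge\frac{d^2/4}{2d^2/\tau^2+4\nu\sigma^2/\alpha}\ge\min\Big(\frac{\tau^2}{16},\ \frac{\alpha d^2}{32\nu\sigma^2}\Big).$$

This exceeds the critical value when $m\ge m_0$ and $d^2\ge C\sigma^2\log m$. $\square$

*Proof of Lemma* 1: We may work in $\mathbb R^M$ and assume the distance is positive. It equals $\boldsymbol a^\top\boldsymbol u$, where $\boldsymbol a$ is the normalized residual from the projection of $\boldsymbol u$ onto $-\mathcal M$. This unit vector has a non-negative inner product with every increasing vector. Thus $A(i)=\sum_{l>i}a_l$ is non-negative, with $A(0)=A(M)=0$ and $a_i=A(i-1)-A(i)$. Extend $A$ and $\boldsymbol a$ by zero to all integers.

For all integers $k$ and $j\ge0$, define

$$T_{jk}(i)=(1-|i2^{-j}-k|)_+,\qquad m_{jk}=\min\{A(i):|i-k2^j|<2^j\},\qquad A_j=\sum_km_{jk}T_{jk}.$$

Then $A_0=A$. Also $m_{jk}=0$ unless $1\le k\le M2^{-j}-1$, so $A_j=0$ for large $j$. Both $A_j$ and $A_{j+1}$ are linear between consecutive multiples of $2^j$, and hence

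$$A_j-A_{j+1}=\sum_kc_{jk}T_{jk},\qquad c_{jk}=m_{jk}-A_{j+1}(k2^j).$$

The value $A_{j+1}(k2^j)$ is either one minimum of level $j+1$ or the average of two. Each of these minima is over a set that contains the set defining $m_{jk}$, and that lies within $[(k-3)2^j,(k+3)2^j]$. It follows that $0\le c_{jk}\le m_{jk}$, and that

$$c_{jk}\le\sum_{(k-3)2^j<i\le(k+3)2^j}|a_i| .$$

Each such window has $6\cdot2^j$ points, and each point lies in six windows. By the Cauchy–Schwarz inequality, $\sum_kc_{jk}^2\le36\cdot2^j$.

Differencing $A=\sum_{j,k}c_{jk}T_{jk}$ gives $\boldsymbol a=\sum_{j,k}2^{(1-j)/2}c_{jk}\boldsymbol\psi_{jk}$. These coefficients are non-negative, and their sum of squares within any family is at most $72$. Take the inner product with $\boldsymbol u$, replace each $\boldsymbol\psi_{jk}^\top\boldsymbol u$ by its positive part, and apply the Cauchy–Schwarz inequality within each family. $\square$

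*Proof of Lemma* 2: The $\zeta_\psi$ are independent because $F$ is orthonormal. By Gaussian concentration, each is sub-Gaussian with variance parameter at most nine.

Suppose $p=1$, and let $\boldsymbol w$ span $\mathcal W$. Projection onto a cone is positively homogeneous, so $\boldsymbol r_g$ is a non-negative multiple of $\boldsymbol r_w$ or $\boldsymbol r_{-w}$. This gives the second bound. For the same reason, $\mathcal S_F$ is the union of two nested sequences of sets. Doob's maximal inequality, applied along each, gives the first bound.

Suppose $p\ge2$. For $i\le M$, the max-min formula (Robertson, Wright and Dykstra (1988)) states that

$$\bar g_i=\max_{a\le i}\ \min_{i\le b\le M}\ \frac{g_a+\dots+g_b}{b-a+1}.$$

Once the signs of the at most $M^4$ differences between these averages are fixed, each $\bar g_i$ is one specified average, so $\bar{\boldsymbol g}$ is a linear function of $\boldsymbol g$. A set of $l$ linear forms on a space of dimension $p$ has at most $(2l+1)^p$ sign patterns, counting zero as a sign. Hence $\mathcal W$ splits into at most $(2M^4+1)^p$ cells, on each of which $\bar{\boldsymbol g}$ and $\boldsymbol r_g$ are linear.

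On each cell, the set $\{\boldsymbol\psi\in F:\boldsymbol\psi^\top\bar{\boldsymbol g}\le s\}$ is determined by the signs of at most $M$ linear forms in $(\boldsymbol g,s)$. Thus $\log|\mathcal S_F|=O(p\log M)$, and the maximal inequality for sub-Gaussian variables gives the first bound.

Finally, $\boldsymbol r_g$ lies in one of at most $(2M^4+1)^p$ subspaces of dimension at most $p$. The length of the projection of $\boldsymbol\varepsilon$ onto each is a 1-Lipschitz function of $\boldsymbol\varepsilon$, with mean at most $p^{1/2}$. The expected maximum of these lengths is therefore $O\{(p\log M)^{1/2}\}$, which gives the second bound. $\square$
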